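# Explicit First Passage Time Density of a Leaky Integrate-and-Fire Neuron under Excitatory Poisson Stimulation, for Any Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract* — We study a leaky integrate-and-fire neuron that receives excitatory Poisson impulses of a fixed height $h$. For every threshold $V_0>h$, we express the Laplace transform of the first passage time through a matrix of order $\lceil V_0/h\rceil-1$ whose entries are one-dimensional integrals. We then invert the transform. For a neuron starting at rest, the density is a series of damped exponentials, with at most finitely many polynomial factors, which converges absolutely and uniformly on $t\ge0$. Its exponents are given by the zeros of one explicit contour integral. We find the asymptotic positions of these zeros and the exact decay order of the coefficients. The formula for the transform also extends to finitely many different impulse heights.

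## I. INTRODUCTION

How long does a neuron wait before it fires, when its input consists of randomly timed impulses of finite height? For the leaky integrate-and-fire (LIF) neuron this question goes back to Stein [1], and it is usually treated in the diffusion approximation [2]. Without that approximation, the moments obey differential-difference equations, which have been solved step by step for small ratios of the threshold $V_0$ to the impulse height $h$ [3]; see also [4]. For $h<V_0<2h$, Vidybida found the probability density function (p.d.f.) as a sum of multiple integrals [5], and Vidybida and Shchur found its transform in closed form [6]. Kravchuk [7] gave an exact method for any ratio $V_0/h$, based on cutting the voltage range into zones. That method requires integrals whose dimension grows without bound with time, followed by the solution of a system of differential equations. Specific expressions were left there for future work.

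Related problems are better understood. Exponentially distributed heights make the overshoot memoryless and lead to explicit transforms [8], [9], and recently to the exact mean under renewal input [10]. This property fails for fixed heights. The general theory of processes with one-sided jumps expresses passage time transforms through scale functions. These are specified by Volterra equations [11] or, for linear drift, by a second Laplace transform in the space variable [12]. Eigenfunction expansions for neuronal populations were studied in solvable special cases in [13].

In this paper we obtain the specific expressions for all $V_0>h$ and all input intensities. Theorem 1 extends the closed form of [6] to every threshold, using only single integrals of classical functions. Theorem 2 gives the p.d.f. itself, as one series valid at all times. To our knowledge it is new even for $V_0<2h$. Theorem 3 gives the transform for several excitatory streams of different heights.

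We borrow the zones from [7] and the backward equation from [3]. Powers of the exponential integral and the pairing with an adjoint equation are familiar from the theory of the Dickman function [14], [15]. The contour argument follows the classical treatment of delay equations with constant coefficients [16].

## II. PROBLEM STATEMENT

### A. The model

Impulses arrive at the times $t_1<t_2<\dots$ of a Poisson process of intensity $\lambda$. Each adds $h$ to the voltage $V$, and between impulses $\tau\dot V=-V$. The first passage time $T$ is the first $t_n$ with $V(t_n^+)\ge V_0$. We assume $V_0>h$, since otherwise $T=t_1$.

We measure time in units of $\tau$ and voltage in units of $h$, and put
$$r=\lambda\tau,\quad b=V_0/h,\quad m=\lceil b\rceil-1,\quad y_i=b-i,\quad a=y_m\in(0,1].$$
The zones, numbered from the top, are $Z_i=[y_{i+1},y_i)$ for $0\le i<m$, and $Z_m=[0,a)$. A sufficiently short burst of $m+2$ impulses triggers the neuron from any state, so $T<\infty$ almost surely.

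Write
$$z=r+s,\qquad \zeta=r/z,\qquad u(x)=\mathbb E_xe^{-sT},\qquad U(z)=u(0),$$
where $x\in[0,b)$ is the initial voltage. We seek the p.d.f. $P(t)$ of $T$ for $x=0$.

### B. Results

Let $E_1(w)=\int_w^\infty e^{-v}\,dv/v$ be the exponential integral. For $\operatorname{Re}z>0$ define
$$\varphi_k(x)=\frac{r^k}{k!\,\Gamma(z)}\int_0^\infty w^{z-1}e^{-xw}E_1(w)^k\,dw,\qquad k\ge0,\tag{1}$$
and $\varphi_k=0$ for $k<0$. Thus $\varphi_0(x)=x^{-z}$, while $\varphi_k$ is smooth on $[0,\infty)$ for $k\ge1$. Let $A$ be the $m\times m$ matrix
$$A_{ij}=\varphi_{i-j}(b-i)-\varphi_{i-j+1}(b-i),\qquad 1\le i,j\le m.$$

**Theorem 1.** *Let $r>0$, $b>1$ and $\operatorname{Re}s\ge0$. Then $A$ is invertible. With $C=A^{-1}(\zeta,\zeta^2,\dots,\zeta^m)^{\mathsf T}$,*
$$u(x)=\zeta^{i+1}-(1-\zeta)\sum_{j=1}^mC_j\,\varphi_{i+1-j}(x),\qquad x\in Z_i.\tag{2}$$
*In particular, $U(z)$ is obtained by taking $i=m$, $x=0$, and*
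$$\mathbb E_0T=\frac1r\Big(m+1+\sum_{j=1}^mC_j\,\varphi_{m+1-j}(0)\Big)\Big|_{z=r}.\tag{3}$$

For $m=1$ this gives $U=\zeta^2-\zeta^2(1-\zeta)a^z/(1-a^z\varphi_1(a))$, which is Eq. (21) of [6].

To invert the transform, introduce
$$D(z)=\frac1{2\pi \mathrm i}\int_{\mathcal H}e^{bw}w^{-z}\sum_{k=0}^m\frac{(-rE_1(w))^k}{k!}\,dw.\tag{4}$$
Here $\mathcal H$ is Hankel's contour, which encircles the negative half-axis counterclockwise. Since $E_1(w)\sim e^{-w}/w$ and $b>m$, the function $D$ is entire. We also need the constants
$$L=\ln\frac ba,\qquad \kappa=\frac{(-1)^{m-1}b\,a^{m-1}r^m}{m!},\qquad \sigma=\min_{1\le k\le m}\Big(k+\frac mL\ln\frac bk\Big)>1,$$
where $k$ runs over integers, and the points
$$\hat z_n=\frac1L\Big[\ln|\kappa|-m\ln\frac{2\pi n}{L}+\mathrm i\pi\Big(2n-1+\frac m2\Big)\Big].$$

**Theorem 2.** *Let $r>0$ and $b>1$, and let the neuron start at rest. Then $U$ extends meromorphically to $\mathbb C$, the product $DU$ is entire, and $T$ has the continuous density*
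$$P(t)=\sum_{z':\,D(z')=0}\ \operatorname*{Res}_{z=z'}\ U(z)\,e^{(z-r)t},\qquad t\ge0.\tag{5}$$
*The series converges absolutely and uniformly on $[0,\infty)$. Moreover:*

*(a) $D$ has a zero $z_*\in(0,r)$, and its other zeros satisfy $\operatorname{Re}z\le z_*-\delta$ for some $\delta>0$. The point $z_*$ is a simple pole of $U$ with positive residue.*

*(b) Apart from finitely many, the zeros of $D$ are simple and form three sequences: one real zero within $1/4$ of each large negative integer $-n$, the points $z_n=\hat z_n+o(1)$, and their conjugates.*

*(c) The residue of $U$ is $O((m/b)^n)$ at the real zero near $-n$, and $O(n^{-\sigma})$ at $z_n$. The exponent $\sigma$ cannot be increased. For large $n$, dropping all terms of index above $n$ from the three sequences changes (5) by $O(n^{1-\sigma}e^{-rt})$, uniformly in $t\ge0$.*

Throughout, implied constants may depend on $r$ and $b$.

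## III. THE METHOD

### A. The backward equation

By a *solution with value $c$* we mean a function $f$ that equals $c$ on $[b,\infty)$, is continuous on $(0,b)$, and satisfies
$$xf'(x)+zf(x)=rf(x+1)\tag{6}$$
inside each zone. Equivalently, $(x^zf)'=rx^{z-1}f(x+1)$. Integrating downward, zone by zone, we see that there is exactly one solution for each $c$ and each prescribed limit $f(b^-)$. For $\operatorname{Re}z>0$ the following limit exists:
$$[f]:=\lim_{x\downarrow0}x^zf(x)=a^zf(a)-r\int_0^ay^{z-1}f(y+1)\,dy.\tag{7}$$

**Lemma 1.** *Let $\operatorname{Re}z>0$, and let $f$ be a solution with value $c$ and $[f]=0$. Then $f$ is bounded, extends continuously to $0$, and satisfies*
$$f(x)=r\int_0^1v^{z-1}f(1+vx)\,dv,\qquad 0\le x<b.\tag{8}$$
*If also $\operatorname{Re}s\ge0$, then $f=cu$ on $[0,b)$.*

*Proof.* Integration of (6) from $0$ gives (8). Boundedness and continuity at $0$ follow, because $f$ is bounded on $[1,\infty)$ and continuous at $1$.

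With $v=e^{-t_1}$, equation (8) reads $f(x)=\mathbb E_x[e^{-st_1}f(V(t_1^+))]$. Iterating it,
$$f(x)=c\,\mathbb E_x[e^{-sT};T\le t_n]+\mathbb E_x[e^{-st_n}f(V(t_n^+));T>t_n].$$
For $\operatorname{Re}s\ge0$ the right-hand side tends to $cu(x)$. ∎

### B. Functions $\varphi_k$ and the proof of Theorem 1

We have $(x\partial_x+z)(w^{z-1}e^{-xw})=\partial_w(w^ze^{-xw})$ and $E_1'(w)=-e^{-w}/w$. Integration by parts in (1) therefore gives
$$x\varphi_k'(x)+z\varphi_k(x)=r\varphi_{k-1}(x+1).\tag{9}$$
The boundary terms vanish because $\operatorname{Re}z>0$ and $E_1$ is logarithmic at $0$. This identity is what removes the multiple integrals: passing to the next zone only raises the power of $E_1$.

For constants $K_1,\dots,K_{m+1}$, put $f=c$ on $[b,\infty)$ and
$$f=c\,\zeta^{i+1}+\sum_{j=1}^{m+1}K_j\,\varphi_{i+1-j}\quad\text{on }Z_i.\tag{10}$$
The shift $x\mapsto x+1$ sends $Z_i$ into $Z_{i-1}$, and $Z_0$ into $[b,\infty)$. By (9), $f$ satisfies (6) in every zone. It is continuous at the borders $y_1,\dots,y_m$ exactly when
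$$\sum_{j=1}^{m+1}K_j\big(\varphi_{i-j}(y_i)-\varphi_{i-j+1}(y_i)\big)=-c(1-\zeta)\zeta^i,\qquad 1\le i\le m.\tag{11}$$
Also $[f]=K_{m+1}$, since only $\varphi_0$ is singular at $0$.

Let $\operatorname{Re}s\ge0$ and take $K_{m+1}=0$. Suppose $AK=0$ for a nonzero vector $K=(K_1,\dots,K_m)$. Then (10) with $c=0$ vanishes identically, by Lemma 1. But if $j$ is the least index with $K_j\ne0$, this function equals $K_jx^{-z}$ on $Z_{j-1}$. This contradiction shows that $A$ is invertible.

Now take $c=1$ and $K=-(1-\zeta)C$. Then (11) holds, and Lemma 1 gives (2). Finally, $\mathbb E_0T=\lim_{s\downarrow0}(1-U)/s$ and $1-\zeta=s/z$, which gives (3). Theorem 1 is proved. ∎

For later use, note that $U=\zeta u(1)$ by (8). Hence
$$|U(z)|\le r/|z|\qquad\text{for }\operatorname{Re}z\ge r.\tag{12}$$

### C. Functions $\varphi_k$ at large $|z|$

Let $\Omega$ be the set of $z$ at distance at least $1/4$ from $\{0,-1,-2,\dots\}$.

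**Lemma 2.** *For $k\ge1$ and fixed $x\ge0$, the function $\varphi_k(x)$ extends meromorphically in $z$, with poles only in $\{0,-1,-2,\dots\}$. As $|z|\to\infty$ in $\Omega$,*
$$\varphi_k(x)=\frac{\zeta^k(x+k)^{k-z}}{k!}\big(1+O(|z|^{-1})\big).\tag{13}$$

*Proof.* Write $\varphi_k(x)=r^k(x+k)^{-z}\Psi_k(\xi)$ with $\xi=x/(x+k)$, and set $\Psi_0\equiv1$. By (9),
$$x^z\varphi_k(x)=r\int_0^xy^{z-1}\varphi_{k-1}(y+1)\,dy.$$
The substitution $\eta=y/(y+k)$ turns this into
$$\Psi_k(\xi)=\xi^{-z}\int_0^\xi\eta^{z-1}H(\eta)\,d\eta,\qquad H(\eta)=\frac1{1-\eta}\,\Psi_{k-1}\Big(\frac{1+(k-1)\eta}{k}\Big).$$
For $k\ge2$, the argument of $\Psi_{k-1}$ maps the open unit disc into itself. So, inductively, $H(\eta)=\sum_nH_n\eta^n$ is holomorphic in that disc, and
$$\Psi_k(\xi)=\sum_{n\ge0}\frac{H_n\xi^n}{z+n}.\tag{14}$$
This provides the continuation in $z$.

For $z\in\Omega$ we have $|z|\le|z+n|+n\le(1+4n)|z+n|$, so
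$$\Big|\frac z{z+n}-1\Big|\le\frac{n(1+4n)}{|z|}.$$
By Cauchy's estimates, on a disc of radius less than $1$ the difference $z\Psi_k-H$ is at most $O(|z|^{-1})$ times the maximum of $|H|$ on a slightly larger disc. Induction on $k$ now yields
$$z^k\Psi_k(\xi)=\frac{k^k}{k!\,(1-\xi)^k}+O(|z|^{-1}),$$
locally uniformly in $|\xi|<1$. Since $k/(1-\xi)=x+k$, this is (13). ∎

In particular, (2) extends $U$ meromorphically to $\mathbb C$.

### D. Triangular form of the equations

Put $C_0=C_{m+1}=0$ and $\mu_j=\zeta^jy_j^z$. Define $X_0,\dots,X_m$ by $C_j-C_{j+1}=\mu_jX_j$. Summation by parts turns the equations for $C$ into
$$\sum_{j=0}^iB_{ij}X_j=1\quad(1\le i\le m),\qquad \sum_{j=0}^m\mu_jX_j=0,\tag{15}$$
where $B_{ij}=\zeta^{-i}\mu_j\varphi_{i-j}(y_i)$ for $0\le i,j\le m$. The matrix $B$ is lower triangular with unit diagonal. Define
$$g=B^{-1}(1,0,\dots,0)^{\mathsf T},\qquad q=B^{-1}(0,1,\dots,1)^{\mathsf T},$$
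$$\Delta=\sum_{j=0}^mg_j\mu_j,\qquad Q=\sum_{j=0}^mq_j\mu_j.$$
System (15) is uniquely solvable exactly when $\Delta\ne0$, and then $X=q-(Q/\Delta)g$. Since $C_j=-\sum_{l<j}\mu_lX_l$, formula (2) becomes
$$U=\zeta^{m+1}+(1-\zeta)\sum_{k=1}^m\sum_{j=0}^{m-k}\varphi_k(0)\,\mu_j\Big(q_j-g_j\frac Q\Delta\Big).\tag{16}$$

By (13), $B_{ij}=y_j^{i-j}/(i-j)!+O(|z|^{-1})$ in $\Omega$ for $j\le i$. Hence $g$ and $q$ have limits as $|z|\to\infty$ in $\Omega$. These limits are
$$g_j^\infty=\frac{(-1)^j\,b\,y_j^{j-1}}{j!},\qquad q_j^\infty=-\frac jb\,g_j^\infty.\tag{17}$$
Indeed, row $0$ of the limiting systems is immediate. For $i\ge1$, row $i$ reduces to
$$\sum_{j=0}^i(-1)^j\binom ij(b-j)^{i-1}=0,\qquad \sum_{j=0}^i(-1)^j\binom ij\,j\,(b-j)^{i-1}=-i!.$$
These identities evaluate $i$-th differences of polynomials of degrees $i-1$ and $i$.

### E. The function $D$

Let $G$ and $F$ be the solutions with values $0$ and $1$, respectively, normalized by $G(b^-)=F(b^-)=1$. Downward integration shows that they are entire in $z$ for each fixed $x>0$.

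**Lemma 3.** *We have $\Delta=b\,\Gamma(z)D(z)$, and $[G]=\Delta$ for $\operatorname{Re}z>0$. The product $DU$ is entire.*

*Proof.* Take $c=0$ and $K_j=\sum_{l<j}g_l\mu_l$ in (10). The left-hand side of (11) is then $-\zeta^i(Bg)_i=0$, and $K_1=b^z$. So this function is $G$, and $[G]=K_{m+1}=\Delta$.

For $\operatorname{Re}z>2$ define
$$\rho(x)=\frac{\Gamma(z)}{2\pi \mathrm i}\int_{1-\mathrm i\infty}^{1+\mathrm i\infty}e^{xw-rE_1(w)}w^{-z}\,dw.$$
Integration by parts gives
$$(x\rho)'=z\rho(x)-r\rho(x-1).\tag{18}$$
Expand $e^{-rE_1}$ in powers of $E_1$. Since $|E_1(w)|\le e^{-\operatorname{Re}w}/|w|$ in the right half-plane, the terms of degree $k\ge x$ vanish on moving the line to the right. Hence $\rho=0$ for $x\le0$, and $\rho=x^{z-1}$ on $(0,1]$.

At $x=b$ only the terms with $k\le m$ remain. For these, Jordan's lemma allows us to bend the line into $\mathcal H$. The same argument applies with an extra factor $1/w$. Thus
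$$\rho(b)=\Gamma(z)D(z),\qquad \int_0^b\rho=\Gamma(z)D(z+1).$$

For any solution $f$ with value $c$, equations (6) and (18) show that
$$x\rho(x)f(x)-r\int_{x-1}^x\rho(y)f(y+1)\,dy$$
is constant on $(0,b)$. Comparing its limits at the two ends gives
$$[f]=b\rho(b)f(b^-)-rc\int_{b-1}^b\rho.$$
Integration of (18) gives $b\rho(b)-r\int_{b-1}^b\rho=s\int_0^b\rho$. Therefore
$$[G]=b\,\Gamma(z)D(z),\qquad [F]=s\,\Gamma(z)D(z+1).\tag{19}$$
By (7), these identities extend analytically to $\operatorname{Re}z>0$. The identity for $\Delta$ extends meromorphically to $\mathbb C$.

For $\operatorname{Re}s>0$, the difference $u-F$ on $(0,b)$ is a solution with value $0$, hence a multiple of $G$. The multiple is fixed by $[u]=0$. With $U=\zeta u(1)$, this yields
$$D(z)U(z)=\frac rz\Big(F(1)D(z)-\frac sb\,G(1)D(z+1)\Big).$$
The bracket is entire, and it remains to show that it vanishes at $z=0$. Multiply (7) and (19) by $z$ and let $z\downarrow0$. We get $bD(0)=-rG(1)$ and $sD(1)=-rF(1)$ at $z=0$, so the bracket vanishes there. ∎

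### F. The rightmost zero

The argument here is of Perron–Frobenius type. For real $z>0$ put $\chi(x)=(x/b)^zG(x)$, extended continuously to $[0,b]$. Then $\chi=1$ on $[b-1,b]$, and
$$\chi(x)=1-r\int_x^{b-1}\frac{y^{z-1}}{(y+1)^z}\,\chi(y+1)\,dy,\qquad 0\le x\le b-1.\tag{20}$$
Thus $\chi$ is jointly continuous in $(x,z)$ and tends to $1$ uniformly as $z\to\infty$. If $\chi\ge0$ on $[0,b]$, then $\chi$ is nondecreasing. If $\chi>0$ on $[0,b]$, then
$$\chi(1)>\chi(1)-\chi(0)\ge r\chi(1)\int_0^{\min(1,b-1)}\frac{y^{z-1}}{(y+1)^z}\,dy,$$
which is impossible for small $z$.

Hence there is a largest $z_*>0$ at which $\min\chi=0$. At this point $\chi(0)=0$, so $[G]=0$ and $D(z_*)=0$. Moreover, $\chi(x)>0$ for $x>0$. Otherwise $\chi$ would vanish on some interval $[0,x]$, and (20) would give $\chi(x+1)=0$. Repeating this step, we would find a zero of $\chi$ in $[b-1,b]$.

Let $G_*$ denote $G$ at $z=z_*$. By Lemma 1, $G_*(0)=rG_*(1)/z_*>0$. So $G_*$ lies between two positive constants on $[0,b)$. With $\gamma=r-z_*$, equation (6) reads
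$$-xG_*'(x)+r\big(G_*(x+1)-G_*(x)\big)=-\gamma G_*(x).$$
Dynkin's formula gives $\mathbb E_0[G_*(V(t));T>t]=e^{-\gamma t}G_*(0)$. Consequently $\mathbb P_0(T>t)\asymp e^{-\gamma t}$, and $\gamma>0$ because $T$ is finite. Now
$$U=1-s\int_0^\infty e^{-st}\,\mathbb P_0(T>t)\,dt,$$
and the integral is positive and of exact order $1/(s+\gamma)$ as $s\downarrow-\gamma$. So $z_*$ is a simple pole of $U$ with positive residue.

Suppose next that $D(z)=0$ with $\operatorname{Re}z\ge z_*$ and $z\ne z_*$. The corresponding $G$ satisfies (8). Let $\theta>0$ be the maximum of $|G|/G_*$ on $[0,b]$, using left limits at $b$, and let it be attained at $x$. We have $x\ne0$, because $|z|>z_*$ gives
$$|G(0)|=r|G(1)|/|z|<\theta G_*(0).$$
Both inequalities in
$$|G(x)|\le r\int_0^1v^{\operatorname{Re}z-1}|G(1+vx)|\,dv\le\theta r\int_0^1v^{z_*-1}G_*(1+vx)\,dv=\theta G_*(x)$$
must be equalities. The second forces $\operatorname{Re}z=z_*$ and $G(1)\ne0$. The first forces $v^{\mathrm i\operatorname{Im}z}G(1+vx)$ to have constant argument for small $v$. Letting $v\to0$ gives $\operatorname{Im}z=0$, a contradiction. So $z_*$ is the only zero of $D$ with $\operatorname{Re}z\ge z_*$.

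### G. Distant zeros and their residues

In this subsection $|z|\to\infty$ with $z\in\Omega$ and $\operatorname{Re}z\le r+1$.

*Only two terms of $\Delta$ matter.* Strict concavity of $j\mapsto\ln y_j$ gives $y_j=\nu_j\,b^{1-j/m}a^{j/m}$ with $\nu_j>1$, for $0<j<m$. Therefore
$$|\mu_j|=\nu_j^{\operatorname{Re}z}\,|\mu_0|^{1-j/m}|\mu_m|^{j/m}.$$
The first factor is small when $\operatorname{Re}z$ is large and negative. When $\operatorname{Re}z$ stays bounded, $\mu_j/\mu_0\to0$. Together these facts give, uniformly,
$$\mu_j=o(|\mu_0|+|\mu_m|),\qquad 0<j<m.\tag{21}$$
Put $\omega(z)=-g_m^\infty\mu_m/\mu_0=\kappa z^{-m}e^{-Lz}$. By (17) and (21),
$$b^{-z}\Delta=1-\omega+o(1+|\omega|),\qquad b^{-z}Q=\frac mb\,\omega+o(1+|\omega|).\tag{22}$$

*Complex zeros.* Direct substitution shows that $\omega(\hat z_n+\varepsilon)\to e^{-L\varepsilon}$, locally uniformly in $\varepsilon\in\mathbb C$. Consider the rectangles
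$$R_n=\{\hat z_n+\varepsilon:\ |\operatorname{Re}\varepsilon|\le1/L,\ |\operatorname{Im}\varepsilon|\le\pi/L\}.$$
By (22) and Hurwitz's theorem, for large $n$ the function $\Delta$ has exactly one zero $z_n$ in $R_n$. This zero is simple, and
$$z_n=\hat z_n+o(1),\qquad \Delta'(z_n)\sim L\,b^{z_n},\qquad Q(z_n)\sim\frac mb\,b^{z_n}.\tag{23}$$

The rectangles and their conjugates contain all large $z$ with $1/2\le|\omega|\le2$. Indeed, for such $z$,
$$\big|L\operatorname{Re}z-\ln|\kappa|+m\ln|z|\big|\le\ln2<1,$$
and so $|z|\sim|\operatorname{Im}z|$. It then suffices to choose $n$ with $\operatorname{Im}\hat z_n$ nearest to $|\operatorname{Im}z|$.

Outside the rectangles we therefore have $|1-\omega|\ge(1+|\omega|)/3$. The same inequality holds on their horizontal sides, where $\omega$ is asymptotically negative. Call the large $z\in\Omega$ of these two kinds, with $\operatorname{Re}z\le r+1$, *regular*. By (22), at regular points $\Delta\ne0$ and $Q/\Delta=O(1)$.

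For $k\ge1$ and $j+k\le m$ we have $y_j/k\ge(a+k)/k\ge b/m>1$. By (13),
$$\varphi_k(0)\mu_j=O\big(|z|^{-j-k}(y_j/k)^{\operatorname{Re}z}\big).$$
So (16) gives
$$U(z)-\zeta^{m+1}=O\big(|z|^{-1}(b/m)^{\operatorname{Re}z}\big)\quad\text{at regular points}.\tag{24}$$
This decay to the left is the reason why (5) holds from $t=0$ onward.

*Real zeros.* For large $n$ the circle $|z+n|=1/4$ is regular, and $|\omega|\to\infty$ on it. By Lemma 3 and (22), on this circle
$$D(z)=-\frac{b^{z-1}\omega(z)}{\Gamma(z)}\,(1+o(1)).$$
Rouché's theorem shows that $D$ has exactly one zero inside, counted with multiplicity. It is real by symmetry. Since $DU$ is entire, $U$ has at most a simple pole there. Integrating (24) over the circle bounds the residue by $O((m/b)^n)$.

Together with subsection F, this accounts for all large zeros of $D$ and proves (b). Every right half-plane contains only finitely many zeros, which completes the proof of (a).

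*Residues at $z_n$.* By (16), (13), (21) and (23),
$$\operatorname*{Res}_{z_n}U=-(1-\zeta)\frac Q{\Delta'}\sum_{k=1}^m\varphi_k(0)\sum_{j=0}^{m-k}g_j\mu_j
=-\frac m{bL}\sum_{k=1}^m\frac{1+o(1)}{k!}\Big(\frac{kr}{z_n}\Big)^k\Big(\frac bk\Big)^{z_n}.\tag{25}$$
The $k$-th term has exact order $n^{-\sigma_k}$, where $\sigma_k=k+(m/L)\ln(b/k)$. This gives the bound $O(n^{-\sigma})$.

If the minimum of $\sigma_k$ is attained once, the bound is attained for all large $n$. Otherwise, by strict convexity, the minimum is attained at exactly two indices $k$ and $k+1$. In that case $m\ge2$ and $\ln((k+1)/k)=L/m$. When $n$ increases by one, the ratio of the two leading terms is multiplied by $e^{-2\pi \mathrm i/m}+o(1)$. So they cannot cancel to leading order at two consecutive values of $n$. Hence $\sigma$ cannot be increased.

### H. Summation of the series

All poles of $U$ have $\operatorname{Re}z<r$, so each term of (5) is bounded on $[0,\infty)$. All but finitely many poles are simple and lie in $\operatorname{Re}z<0$, and their residues are summable because $\sigma>1$. The series therefore converges absolutely and uniformly to a bounded continuous function $\tilde P$, with the truncation error stated in (c). It remains to identify $\tilde P$ with the density.

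Let $\mathcal C_n$ be the boundary of the rectangle
$$|\operatorname{Re}z|\le n+\tfrac12,\qquad |\operatorname{Im}z|\le\operatorname{Im}\hat z_n+\pi/L.$$
For large $n$, its points with $\operatorname{Re}z\le r+1$ are regular. By (12) and (24), $U=O(1/n)$ on all of $\mathcal C_n$. Since this contour has length $O(n)$, for fixed $s>0$ we get
$$\oint_{\mathcal C_n}\frac{U(z)}{r+s-z}\,dz\to0.$$
The residue theorem and uniform convergence now give
$$U(r+s)=\sum_{z':\,D(z')=0}\operatorname*{Res}_{z=z'}\frac{U(z)}{r+s-z}=\int_0^\infty e^{-st}\tilde P(t)\,dt.$$
By uniqueness of the Laplace transform, the law of $T$ is $\tilde P(t)\,dt$. Theorem 2 is proved. ∎

### I. Impulses of several heights

Suppose now that the neuron receives $d$ independent Poisson streams with intensities $r_l>0$ and heights $h_l>0$, not necessarily commensurate. Let the threshold be $b>0$, and put $r=\sum_lr_l$ and $z=r+s$. For $\mathbf k\in\mathbb Z_{\ge0}^d$ define
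$$\varphi_{\mathbf k}(x)=\frac1{\Gamma(z)}\int_0^\infty w^{z-1}e^{-xw}\prod_{l=1}^d\frac{(r_lE_1(h_lw))^{k_l}}{k_l!}\,dw.$$
Let $Y$ be the finite set of positive numbers of the form $b-\mathbf k\cdot\mathbf h$. Define the step function $u^0$ by the finite recursion
$$u^0(x)=1\quad(x\ge b),\qquad u^0(x)=\frac1z\sum_lr_l\,u^0(x+h_l)\quad(0\le x<b).$$

**Theorem 3.** *For $\operatorname{Re}s\ge0$, the linear system*
$$\sum_{y\in Y}c_y=0,\qquad \sum_{y\in Y}c_y\sum_{\mathbf k\cdot\mathbf h=y-x}\varphi_{\mathbf k}(x)=u^0(x)-u^0(x^-)\quad(x\in Y\setminus\{b\})$$
*has a unique solution, and*
$$\mathbb E_0e^{-sT}=u^0(0)+\sum_{y\in Y}c_y\sum_{0<\mathbf k\cdot\mathbf h<y}\varphi_{\mathbf k}(0).$$

*Proof.* The right-hand side of (6) becomes $\sum_lr_lf(x+h_l)$, and that of (8) becomes $\sum_lr_l\int_0^1v^{z-1}f(h_l+vx)\,dv$. Lemma 1 holds with the same proof, since $f$ is right-continuous at each $h_l$. The right-hand side of (9) becomes $\sum_lr_l\varphi_{\mathbf k-\mathbf e_l}(x+h_l)$, where terms with a negative index are zero. Hence $u^0$ and the functions
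$$W_y(x)=\sum_{\mathbf k:\ x+\mathbf k\cdot\mathbf h<y}\varphi_{\mathbf k}(x),\qquad y\in Y,$$
satisfy the backward equation on $(0,b)\setminus Y$. Each $W_y$ vanishes on $[y,\infty)$.

The system says exactly that $f=u^0+\sum_yc_yW_y$ has $[f]=0$ and is continuous on $(0,b)$. For a solution of the homogeneous system, Lemma 1 gives $\sum_yc_yW_y=0$. If some $c_y$ were nonzero, then just below the largest such $y$ this sum would equal $c_yx^{-z}$. So the square system is nonsingular. Lemma 1 now gives $f=u$, and we let $x\downarrow0$. ∎

## IV. CONCLUSIONS

For a LIF neuron with excitatory Poisson impulses of one height and any threshold $V_0>h$, the first passage time p.d.f. is obtained in three steps: 1) form the transform (2) from the single integrals (1), continued by (14) where necessary; 2) find the zeros of the integral (4); 3) sum the residues (5). In physical units the density is $\tau^{-1}P(t/\tau)$. The exponents and coefficients do not depend on time, and the truncation error is uniform on $t\ge0$. The mean is given directly by (3).

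For several impulse heights we have obtained the transform, but have not proved the corresponding series. Inhibitory impulses are not covered, because the triangular structure used here requires all jumps to be upward.
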